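\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Risk networks with mutual assistance]{Risk networks with mutual assistance: an exact representation and a product bound in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider any number of companies driven by independent Cram\'er--Lundberg processes. Each deficit is charged to the other companies at fixed rates, and ruin occurs when a charge cannot be paid.
For positive safety loadings we obtain a formula of Pollaczek--Khinchine type: up to an explicit factor, the multivariate transform of the survival probability is the probability that a finite sorting procedure succeeds on independent stand-alone data.
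For arbitrary rates, loadings, capitals and time horizon, we show that the survival probability is at least the product of the survival probabilities in the one-way models, where only one company pays and it starts without capital.
For positive loadings, zero capitals and infinite horizon, equality holds exactly when the network consists of disjoint mutual pairs and one-way stars.
The method also gives, for positive loadings, the probabilistic proof of the bivariate stochastic decomposition asked for by Ivanovs. Finally, we derive workload bounds for fluid networks with independent L\'evy inputs, and a sufficient condition for standard Brownian motion with cyclic reflection in an orthant to hit the vertex.
\end{abstract}

\keywords{Risk network, mutual deficit coverage, Pollaczek--Khinchine formula, correlation inequality, stochastic decomposition, reflection in orthant}
\maketitle

\section{Introduction}
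Suppose that two independent insurers cover each other's deficits. Ivanovs~\cite{ivanovs} discovered that the capital needed by the first, when the second has none, is distributed as an independent sum of the capitals needed under the two one-way agreements. In particular, the survival probability from zero capitals is a product of two one-way probabilities. His proof rests on the Wiener--Hopf solution in~\cite{ivanovs_boxma}, and the paper ends with two problems: to explain the identity probabilistically, and to find other multivariate models with such a structure.

Here we treat an arbitrary network of $d$ companies. The basic observation is that a company which manages to make all its payments behaves as a stand-alone company on a slower clock. This has three main consequences. Firstly, for positive loadings we obtain an exact representation of the $d$-variate transform of the survival probability in terms of finitely many stand-alone deficits and first passage times (Theorem~\ref{thm:exact}). Secondly, for all parameter values, the survival probability is bounded below by a product of one-way survival probabilities (Theorem~\ref{thm:bound}). This may be surprising: a payment enlarges the later deficits of the payer, and so losses are amplified along chains and cycles, but the bound carries no penalty for that. Thirdly, we find all networks for which the bound is attained at zero capitals, assuming positive loadings and infinite horizon (Theorem~\ref{thm:equality}). Apart from the one-way models themselves, the mutual pair is the only connected example.

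The boundary value methods of~\cite{boxma_ivanovs,cohen_boxma,ivanovs_boxma} are specific to two dimensions. The exact results that we know of in higher dimensions require special structure, such as ordered claims~\cite{badila}, tree networks with ordering conditions~\cite{ddr}, or algebraic relations between reflection and covariance~\cite{franceschi_raschel}. One-way networks with a central payer are studied in~\cite{avram_minca}, and Brownian networks in which unpaid charges are passed on are studied in~\cite{bhj}. Our cutting of paths is a time-reversed form of the preemptive last-in-first-out decomposition of the M/G/1 queue, see~\cite{cooper_niu}. A related insensitivity of ladder heights to a competing claim stream appears in~\cite{huzak}, and the induction in Proposition~\ref{prop:count} is in the spirit of~\cite{rogers_pitman}. The new point is that the cutting can be carried out for all companies at once, in spite of feedback.

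We introduce the models in \S\ref{sec:models} and state the results in \S\ref{sec:results}. The risk results are proved in \S\ref{sec:proofs}. In \S\ref{sec:pair} we give a probabilistic proof of the decomposition of~\cite{ivanovs} for positive loadings, and \S\ref{sec:queue_proofs} deals with queues and reflected Brownian motion.

\section{The models}\label{sec:models}
Unless stated otherwise, $X_1,\ldots,X_d$, $d\geq 2$, are independent Cram\'er--Lundberg processes started at~$0$. The process $X_i$ grows at rate $c_i>0$ and has downward jumps (claims) at Poisson rate $\lambda_i>0$, distributed as $J_i>0$. We put
\[\mu_i=\e X_i(1)\in[-\infty,\infty),\qquad \psi_i(s)=\log\e e^{sX_i(1)},\]
and write $\overline X_i,\underline X_i$ for the running supremum and infimum, and $a^\pm=\max(\pm a,0)$. The first passage times
\[\tau_i(a)=\inf\{t\geq 0:\overline X_i(t)\geq a\}\in[0,\infty],\qquad a\geq 0,\]
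form the left-continuous version of a possibly killed subordinator. For $\theta>0$ we have $\e e^{-\theta\tau_i(a)}=e^{-\Phi_i(\theta)a}$, where $\Phi_i(\theta)$ is the positive root of $\psi_i(s)=\theta$.

\subsection{Coupled risk processes}
Fix rates $r_{ij}\in[0,\infty)$ with $r_{ii}=0$ and initial capitals $x\in\R_+^d$. The capital $Z_i$ of company $i$ starts at $x_i$ and follows the increments of~$X_i$. If a claim takes $Z_i$ to a level $-\delta<0$, we say that $i$ has a \emph{deficit} of size~$\delta$. Then $Z_i$ is reset to $0$, and every other company $j$ pays $r_{ij}\delta$ from its capital. Ruin is declared if one of these payments exceeds the capital of the payer.

We write $\phi(x,T)$ for the probability of no ruin up to time $T\in(0,\infty]$, and $\phi(x)=\phi(x,\infty)$. For $d=2$ this is the model of~\cite{ivanovs,ivanovs_boxma} with $r_1=r_{12}$ and $r_2=r_{21}$. We call $j$ a \emph{guarantor} of $i$, and write $i\to j$, when $r_{ij}>0$. Let $\Delta$ be the largest number of guarantors of a single company.

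\subsection{Stand-alone companies and one-way models}
A \emph{stand-alone} company pays nothing and has its deficits covered for free. Its cumulative deficit is
\[L_i(t)=(x_i+\underline X_i(t))^-.\]
Let $A_j(t)=\sum_i r_{ij}L_i(t)$ be the resulting charge to company $j$, which is independent of~$X_j$, and define
\begin{align*}
p_j(x,T)&=\p\big(A_j(t)\leq \overline X_j(t)\text{ for all }t\leq T\big),\\
p^+_j(x,T)&=\p\big(A_j(t)\leq x_j+\overline X_j(t)\text{ for all }t\leq T\big).
\end{align*}
The $j$th \emph{one-way model} is obtained by setting $r_{il}=0$ for all $l\neq j$ and replacing $x_j$ by~$0$. By Lemma~\ref{lem:oneway} below, $p_j(x,T)$ is the survival probability in this model. If $j$ guarantees a single company $i$ and $\mu_i,\mu_j>0$, then $x_i\mapsto p_j(x,\infty)$ is a distribution function whose transform is the explicit Wiener--Hopf factor given in~\cite[\S4.3]{ivanovs}.

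\subsection{Coupled queueing processes}
In the queueing model we allow $X_1,\ldots,X_d$ to be any independent L\'evy processes without positive jumps. Let $\rho=(\rho_{ij})$ be a non-negative matrix with zero diagonal and spectral radius less than~$1$, where $\rho_{ij}$ is the rate at which the idle capacity of server $i$ helps server~$j$. With $R=I-\rho^\top$ the workload is
\[W(t)=W(0)-X(t)+R\Lambda(t),\]
where $\Lambda$ is the least non-negative non-decreasing c\`adl\`ag function keeping $W$ non-negative. Inequalities between vectors or matrices are componentwise, and we note that $R^{-1}\geq I$. The workload is a Lipschitz function of $X$ in the uniform norm, see~\cite{harrison_reiman} and~\cite[\S14.2]{whitt}, and it is non-decreasing in $W(0)$, see~\cite{kella_whitt}. The usual substochastic form of $\rho$ is obtained by rescaling the coordinates.

\section{Exact representation and product bounds}\label{sec:results}
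\subsection{Delays and schedules}\label{sec:schedules}
Let $\sigma_i(k)$ and $\delta_i(k)$ be the time and the size of the $k$th jump of $L_i$. We put $\sigma_i(0)=0$, and $\sigma_i(k)=\infty$ if there is no such jump. To each jump we attach the \emph{delays} $D_{ij}(k)$, $j=1,\ldots,d$. Given the stand-alone paths, all the delays are independent and $D_{ij}(k)$ has the law of $\tau_j(a)$ with $a=r_{ij}\delta_i(k)$. In particular, $D_{ii}(k)=0$. The data attached to different companies $i$ are independent.

These quantities have simple laws. Let $m_{i,v}(\D z)=\p(X_i(v)\in\D z,\underline X_i(v)\geq 0)$. The classical resolvent formula~\cite[Ch.~8]{kyprianou} states that
\begin{equation}\label{eq:resolvent}
\int_0^\infty e^{-\theta v}m_{i,v}(\D z)\D v=\frac1{c_i}e^{-\Phi_i(\theta)z}\D z,\qquad\theta>0,\ z\geq 0.
\end{equation}
Hence $m_{i,v}(\D z)\D v=\p(\tau_i(z)\in\D v)\D z/c_i$, and for $x_i=0$ we obtain
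\begin{equation}\label{eq:ladder}
\p(\sigma_i(1)\in\D v,\delta_i(1)\in\D\delta)=\frac{\lambda_i}{c_i}\int_0^\infty\p(\tau_i(z)\in\D v)\p(J_i-z\in\D\delta)\D z,\qquad\delta>0.
\end{equation}
After each deficit the company starts afresh from~$0$. Thus for $x_i=0$ and $\mu_i>0$ the total number $N_i$ of its deficits is geometric: $\p(N_i\geq k)=(1-\mu_i/c_i)^k$.

For $n\in\mathbb Z_+^d$ such that all $\sigma_i(n_i)$ are finite, define
\[S_j(n)=\sigma_j(n_j)+\sum_{i\neq j}\sum_{k\leq n_i}D_{ij}(k).\]
The same formula defines $S_j(n+e_j)\in[0,\infty]$, where $e_j$ is the $j$th unit vector. Let $u\in\R_+^d$. A lattice path $0=n^0,n^1,\ldots,n^m=n$ with steps $n^k-n^{k-1}=e_{i_k}$ is called a \emph{$u$-schedule} ending at $n$ if
\begin{equation}\label{eq:schedule}
0\leq S_{i_k}(n^k)-u_{i_k}=\max_j\{S_j(n^k)-u_j\}<\infty,\qquad k=1,\ldots,m.
\end{equation}
The path with $m=0$ is a schedule as well.

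\subsection{Exact representation in risk}
\begin{thm}\label{thm:exact}
Assume that $\mu_i>0$ for all $i$, and start the stand-alone companies from~$0$. For $s\in(0,\infty)^d$ let $u_i$ be exponential with rate $\psi_i(s_i)$, independent of each other and of everything else. Then
\begin{equation}\label{eq:exact}
\int_{\R_+^d}e^{-s\cdot x}\phi(x)\D x=\p(\text{some $u$-schedule ends at }N)\prod_{i=1}^d\frac{c_i}{\psi_i(s_i)},
\end{equation}
where $N=(N_1,\ldots,N_d)$. Moreover,
\begin{equation}\label{eq:exact0}
\phi(0)=\p(\text{some $0$-schedule ends at }N).
\end{equation}
\end{thm}

The event in~\eqref{eq:exact} is decided by sorting. Start from $n=N$. Among the indices with $n_i>0$ take the one with the largest value of $S_i(n)-u_i$, which is a.s.\ unique. Declare failure if this value is negative or smaller than $S_j(n)-u_j$ for some $j$ with $n_j=0$. Otherwise decrease $n_i$ by one, and repeat until $n=0$.

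Formula~\eqref{eq:exact} is not a closed form, but it plays the role of the Pollaczek--Khinchine formula. The interacting process and the infinite horizon are replaced by geometric numbers of independent data with known laws. In particular, the probabilities in~\eqref{eq:exact} and~\eqref{eq:exact0} can be simulated without any truncation.

\subsection{Product bound in risk}
The next result needs no assumptions on the loadings or on the rates.
\begin{thm}\label{thm:bound}
For all $x\in\R_+^d$ and $T\in(0,\infty]$ it holds that
\begin{equation}\label{eq:bound}
\prod_{j=1}^d p_j(x,T)\leq\phi(x,T)\leq\prod_{j=1}^d p_j^+(x,T)^{1/(\Delta+1)}.
\end{equation}
\end{thm}
For $x=0$ we have $p_j^+=p_j$. Hence the one-way models determine $\log\phi(0,T)$ up to the factor $\Delta+1$, whatever the size of the network and the rates. For a ring $1\to2\to\cdots\to d\to1$ this factor is~$2$, and each $p_j$ concerns two companies only.

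The main content of~\eqref{eq:bound} is the lower bound. It does not follow from positive association of the drivers alone. Indeed, for $x=0$ and common drivers, survival of the network is \emph{contained} in the intersection of the one-way survival events, so a lower bound on the probability of that intersection is of no use.

A \emph{mutual pair} consists of two companies guaranteeing each other. A \emph{star} consists of a company $j$ and any number, possibly zero, of other companies $i$, with the links $i\to j$ and no others.
\begin{thm}\label{thm:equality}
Assume that $\mu_i>0$ for all $i$. Then $\phi(0)=\prod_jp_j(0,\infty)$ if and only if every weakly connected component of the network is a mutual pair or a star.
\end{thm}

\subsection{Product bound in queueing}
The formula defining $p_j(x,T)$ makes sense for general L\'evy drivers.
\begin{thm}\label{thm:queue}
Let $X_i$ be independent L\'evy processes without positive jumps, and let $W(0)=0$. Suppose that the rates $r_{ij}$ are chosen so that $\sum_jr_{ij}\rho_{ji}\geq1$ for every~$i$. Then
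\[\p\big(R^{-1}W(T)\leq R^{-1}x\big)\geq\prod_{j=1}^dp_j(x,T),\qquad x\in\R_+^d,\ T\in(0,\infty).\]
In particular, $\p(W(T)=0)\geq\prod_jp_j(0,T)$. If $W(T)$ has a weak limit $W(\infty)$, then the same is true for $T=\infty$.
\end{thm}

\begin{cor}\label{cor:bm}
Let $X$ be a standard $d$-dimensional Brownian motion. Let the only non-zero entries of $\rho$ be $\rho_{i+1,i}=\rho_i>0$, with indices modulo $d$ and $\rho_1\cdots\rho_d<1$. If
\begin{equation}\label{eq:angles}
\sum_{i=1}^d\arctan\rho_i>(d-2)\frac\pi2,
\end{equation}
then $W$ a.s.\ hits the origin from every starting point.
\end{cor}
For $d=2$ the inequality~\eqref{eq:angles} is the criterion of Varadhan and Williams~\cite{varadhan_williams}. For $d=3$ and equal rates it reads $\rho_i>1/\sqrt3$. We do not claim that it is necessary for $d\geq3$. Sufficient conditions for avoiding the vertex of an orthant can be found in~\cite{bruggeman_sarantsev}.

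\section{Proofs via cutting of paths}\label{sec:proofs}
We use two known inequalities. The Harris inequality~\cite[Thm.~20.4]{last_penrose} states that two bounded functionals of a Poisson point process, both increasing or both decreasing under addition of points, are non-negatively correlated. Finner's inequality~\cite{finner} gives $\p(\bigcap_jF_j)\leq\prod_j\p(F_j)^{1/k}$ when the events $F_j$ depend on independent random elements, each of which enters at most $k$ of the events.

\subsection{A single company}
We drop the index of the company here. Let $\omega$ be a c\`adl\`ag path on $[0,v]$ without positive jumps, and let $a\geq0$. Put
\[g=\sup\{t\leq v:\omega(t)\leq\omega(v)-a\}.\]
If the set is empty, we say that the \emph{cut by $a$} fails. Otherwise the cut replaces $\omega$ by its restriction to $[0,g]$, and $v-g$ is the \emph{removed duration}. In this case $\omega(g)=\omega(v)-a$ and $\omega>\omega(g)$ on $(g,v]$. Thus a cut succeeds exactly when $\omega(v)-\min\omega\geq a$. It lowers the end value by $a$ and preserves the minimum.

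For $y,v\geq0$ let $M_v^y$ be the law of $(y+X(t))_{t\leq v}$ restricted to non-negative paths. This is a sub-probability measure.

\begin{lemma}\label{lem:cut}
Let $P_v$ be the law of $(X(t))_{t\leq v}$. For all $v,a\geq0$ it holds that
\[P_v\big(\text{the cut succeeds},\ v-g\in\D w,\ \omega|_{[0,g]}\in\cdot\,\big)=1_{\{w\leq v\}}\p(\tau(a)\in\D w)P_{v-w}(\cdot).\]
The same identity holds with $M^y_v$ and $M^y_{v-w}$ in place of $P_v$ and $P_{v-w}$.
\end{lemma}
\begin{proof}
The reversed path $\widehat X(t)=X(v)-X((v-t)-)$, $t\leq v$, has the law~$P_v$. The cut succeeds when the supremum of $\widehat X$ reaches $a$ by time $v$, and $v-g$ is the time at which it does so. By the strong Markov property, given that this time is $w$, the subsequent increments of $\widehat X$ form a path with the law $P_{v-w}$. Reversing this path gives $\omega|_{[0,g]}$, which therefore also has the law $P_{v-w}$. The second statement follows because the cut preserves the minimum.
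\end{proof}

\begin{lemma}\label{lem:oneway}
Suppose that a company starts from $0$, has its deficits covered for free, and must pay $a_1,\ldots,a_m$ at given times $t_1<\cdots<t_m$. Then it makes all the payments with probability
\[\p\big(a_1+\cdots+a_k\leq\overline X(t_k)\text{ for all }k\big).\]
\end{lemma}
\begin{proof}
Let a path grow by the increments of $X$, and cut it by $a_k$ at time~$t_k$. Its end value minus its minimum is the capital of the company, so a payment can be made exactly when the cut succeeds. By repeated use of Lemma~\ref{lem:cut}, the required probability is $\p(w_1+\cdots+w_k\leq t_k\text{ for all }k)$ with independent $w_k\eqd\tau(a_k)$. These partial sums are jointly distributed as $\tau(a_1+\cdots+a_k)$.
\end{proof}

\subsection{Ledgers}
We now attach to every company a path, called its \emph{ledger}, whose end value is the current capital. The construction has parameters $x,u\in\R_+^d$ and $T\in(0,\infty]$.

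At time $0$ the ledgers are distributed according to the sub-probability measure $\bigotimes_jM^{x_j}_{j,u_j}$. The ledger of $j$ then grows by the increments of $X_j$. When company $i$ has a deficit of size $\delta$, its ledger is closed and a new one is started from~$0$. The \emph{own time} of this deficit is the total length of the closed ledgers of $i$, including the one just closed. If the own time is at most $T$, then the ledger of each $j\neq i$ is cut by $r_{ij}\delta$. If it exceeds $T$, the payments are waived. The system is \emph{stopped} as soon as a cut fails.

Let $Q(t)$ be the mass of the event that the system is not stopped by time $t$. It is non-increasing in $t$, and we write $Q(\infty)$ for its limit. There are two links with the risk model. Firstly, ledgers are non-negative, so a successful cut means that the payment can be made. For $u=0$ the own time of a deficit does not exceed its real time, so nothing is waived up to time $T$. Hence
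\begin{equation}\label{eq:link1}
\phi(x,T)\geq Q(T),\qquad\text{if }u=0.
\end{equation}
Secondly, for a ledger starting from $0$ a cut fails only if the payment cannot be made. Hence
\begin{equation}\label{eq:link2}
Q(\infty)=\int_{\R_+^d}\phi(z)\prod_jm_{j,u_j}(\D z_j),\qquad\text{if }x=0,\ T=\infty.
\end{equation}

The following identity is the key to all our results.
\begin{prop}\label{prop:count}
Start the stand-alone companies from $x$, and replace $D_{ij}(k)$ by $0$ whenever $\sigma_i(k)>T$. Then for every $t\in[0,\infty)$ the mass $Q(t)$ is equal to the expected number of $u$-schedules whose end point $n$ satisfies
\begin{equation}\label{eq:terminal}
S_j(n)-u_j\leq t<S_j(n+e_j)-u_j,\qquad j=1,\ldots,d.
\end{equation}
\end{prop}
\begin{proof}
Let $\kappa_i^y$ be the possibly defective law of the time and the size of the first deficit of the stand-alone company $i$ started from~$y$. By the compensation formula,
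\begin{equation}\label{eq:kappa}
\kappa_i^y(\D v,\D\delta)=\lambda_i\D v\int M^y_{i,v}(\D\omega)\p(J_i-\omega(v)\in\D\delta),\qquad\delta>0.
\end{equation}
Put $y_j(n)=x_j$ if $n_j=0$ and $y_j(n)=0$ otherwise. Let $\Pi_n$ be the law of the array
\[\big(\sigma_i(k),\delta_i(k),D_{i1}(k),\ldots,D_{id}(k)\big),\qquad k\leq n_i,\ i\leq d,\]
restricted to the event that all these deficits exist. By the renewal property, $\Pi_{n+e_i}$ is obtained from $\Pi_n$ by drawing $(v,\delta)$ from $\kappa_i^{y_i(n)}$, setting $\sigma_i(n_i+1)=\sigma_i(n_i)+v$, and drawing independent delays with the laws of $\tau_j(r_{ij}\delta)$. The delays are $0$ if $\sigma_i(n_i+1)>T$.

The ledger system produces an array of the same shape, which we call its \emph{record}: for each deficit we note its own time, its size and the removed durations. Fix a word $i_1\cdots i_m$, and let $n$ be the end point of the corresponding lattice path. Consider the event that the system is not stopped by time $t$, and that the deficits up to $t$ are exactly those of $i_1,\ldots,i_m$ in this order. We claim that on this event the joint law of the record and the ledgers at time $t$ is
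\begin{equation}\label{eq:claim}
1_{\{\text{the path is a $u$-schedule}\}}\,1_{\{S_j(n)-u_j\leq t\ \forall j\}}\;\Pi_n\otimes\bigotimes_jM^{y_j(n)}_{j,\,t+u_j-S_j(n)},
\end{equation}
where $S_j$ is evaluated on the record.

For $m=0$ this follows from independence and the Markov property. Suppose that~\eqref{eq:claim} holds for a given word and all $t$, and append the letter~$i$. Apply the compensation formula at the time $t'\in[0,t]$ of the new deficit, using~\eqref{eq:claim} at time~$t'$. For a fixed record the ledger of $i$ has length
\[v=t'+u_i-S_i(n),\]
so that $\D t'=\D v$. By~\eqref{eq:kappa}, integrating out this ledger gives the factor $\kappa_i^{y_i(n)}(\D v,\D\delta)$. The new deficit has own time $\sigma_i(n_i)+v$, and therefore
\[t'=S_i(n+e_i)-u_i.\]
The law~\eqref{eq:claim} is a product given the record, so Lemma~\ref{lem:cut} applies to each of the other ledgers separately. It produces removed durations $D_{ij}$ with the laws required in $\Pi_{n+e_i}$, subject to $D_{ij}\leq t'+u_j-S_j(n)$. This constraint reads
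\begin{equation}\label{eq:step}
S_j(n+e_i)-u_j\leq t',\qquad j\neq i.
\end{equation}
Furthermore, the ledger of $j$ is left with the law $M^{y_j(n+e_i)}_{j,\,t'+u_j-S_j(n+e_i)}$. This is also true for $j=i$, where the new ledger has length~$0$.

The constraints $t'\geq0$ and~\eqref{eq:step} are precisely~\eqref{eq:schedule} for the new step. They make the second indicator in~\eqref{eq:claim} at time $t'$ redundant, since $S_j$ is non-decreasing in $n$. The constraint $t'\leq t$ becomes the second indicator for the new word. Finally, running the system from $t'$ to $t$ without deficits adds $t-t'$ to the length parameter of each~$M$. This proves~\eqref{eq:claim}.

It remains to take total masses. The mass of $M^{y_j(n)}_{j,v}$ is the probability that $\sigma_j(n_j+1)-\sigma_j(n_j)>v$, given the array. For $v=t+u_j-S_j(n)$ this event is the right-hand inequality in~\eqref{eq:terminal}, and these events are conditionally independent for different~$j$. Summing over all words completes the proof.
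\end{proof}

\begin{lemma}\label{lem:limit}
Assume that $\mu_i>0$ for all $i$, that $T=\infty$, and that $x$ has at most one non-zero coordinate. Then
\[Q(\infty)=\p(\text{some $u$-schedule ends at }N).\]
\end{lemma}
\begin{proof}
The $N_i$ are independent with finite means, and all delays are finite. We first show that a.s.
\begin{equation}\label{eq:noties}
S_i(n)-u_i\neq S_j(n)-u_j\qquad\text{whenever }n\leq N,\ i\neq j,\ n_i,n_j\geq1.
\end{equation}
We may assume that $x_i=0$. Given $N\geq n$, the difference of the two sides is the sum of $\sigma_i(1)-D_{ij}(1)$ and an independent variable. By~\eqref{eq:ladder}, the first term is distributed as
\[\tau_i(z)-\tau_j(r_{ij}(J-z)),\]
where $J$ is a size-biased claim, $z$ is uniform on $(0,J)$, and the processes $\tau_i,\tau_j$ are independent of each other and of $(z,J)$. This expression is strictly increasing in $z$, so its law has no atoms, and~\eqref{eq:noties} follows.

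By~\eqref{eq:noties} the last step of a schedule is determined by its end point. Hence at most one schedule ends at any given point, and the number in Proposition~\ref{prop:count} is bounded by the integrable variable $\prod_i(N_i+1)$. For $t\geq\max_jS_j(N)$ the only $n\leq N$ satisfying~\eqref{eq:terminal} is $n=N$. The result follows by dominated convergence.
\end{proof}

\subsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By~\eqref{eq:link2} and Lemma~\ref{lem:limit}, for every fixed $u\in\R_+^d$ we have
\[\int_{\R_+^d}\phi(z)\prod_jm_{j,u_j}(\D z_j)=\p(\text{some $u$-schedule ends at }N).\]
For $u=0$ this is~\eqref{eq:exact0}. Now integrate $u_j$ against the exponential density of rate $\psi_j(s_j)>0$. According to~\eqref{eq:resolvent}, this turns $m_{j,u_j}(\D z)$ into $c_j^{-1}\psi_j(s_j)e^{-s_jz}\D z$, which gives~\eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
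By monotone convergence it is enough to consider $T<\infty$. Take $u=0$ and the delays of Proposition~\ref{prop:count}. Define
\[B_j(t)=\sum_i\sum_{k\geq1:\,\sigma_i(k)\leq t}D_{ij}(k),\qquad E=\{B_j(t)\leq t\text{ for all $j$ and }t\geq0\}.\]
Note that $B_j(t)=B_j(T)$ for $t\geq T$.

We claim that \emph{on $E$ every $n$ with finite $\sigma_1(n_1),\ldots,\sigma_d(n_d)$ is the end point of a $0$-schedule}. Indeed, let $n\neq0$, and let $i$ maximize $\sigma_i(n_i)$, so that $n_i>0$. For any $j$ with $n_j=0$ we have
\[S_j(n)\leq B_j(\sigma_i(n_i))\leq\sigma_i(n_i)\leq S_i(n).\]
Thus $\max_jS_j(n)$, which is finite on $E$, is attained at a non-zero coordinate of~$n$. We decrease this coordinate by one, and the claim follows by induction.

On $E$ let $n_j$ be the largest $k$ with $\sigma_j(k)\leq2T-B_j(T)$. Since $B_j(T)\leq T$, the vector $n$ counts all the stand-alone deficits in $[0,T]$. Therefore
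\[S_j(n)=\sigma_j(n_j)+B_j(T)\leq2T<S_j(n+e_j),\]
which is~\eqref{eq:terminal} with $t=2T$. Now~\eqref{eq:link1} and Proposition~\ref{prop:count} yield
\[\phi(x,T)\geq Q(T)\geq Q(2T)\geq\p(E).\]

Let $X'$ be an independent copy of $X$, with passage times $\tau_j'$. Given $X$, the processes $(B_j(t))_{t\leq T}$ are independent and distributed as $(\tau'_j(A_j(t)))_{t\leq T}$, because $\tau'_j$ is a possibly killed subordinator. Hence
\begin{equation}\label{eq:E}
\p(E)=\p\Big(\bigcap_jE_j\Big),\qquad E_j=\{A_j(t)\leq\overline X{}'_j(t)\text{ for all }t\leq T\}.
\end{equation}
Each $E_j$ has probability $p_j(x,T)$ and is decreasing in the Poisson point process of all claims of $X$ and $X'$. The Harris inequality gives the lower bound in~\eqref{eq:bound}.

For the upper bound, consider an auxiliary company driven by $X_j$ which starts from $0$, has its deficits covered for free, and pays the increments of $(A_j-x_j)^+$. Let $Y_j$ be its capital, and let $F_j$ be the event that it makes all the payments up to time~$T$. By Lemma~\ref{lem:oneway} we have $\p(F_j)=p_j^+(x,T)$.

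Until ruin, each capital in the network is at most the corresponding stand-alone capital. Hence each deficit in the network is at least the stand-alone deficit caused by the same claim. By induction over the claims we obtain, until ruin,
\[Z_j(t)\leq Y_j(t)+(x_j-A_j(t))^+.\]
Indeed, a claim of $j$ preserves this inequality. At a claim of another company the right-hand side drops by the jump of $A_j$, and the left-hand side drops by at least as much. The auxiliary company pays only at times when $A_j(t)>x_j$, and then $Y_j(t)\geq Z_j(t)\geq0$. Thus survival up to $T$ implies every $F_j$. The event $F_j$ depends only on $X_j$ and on those $X_i$ with $i\to j$, so each driver enters at most $\Delta+1$ of the events. Finner's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equality}]
We use the notation of the previous proof with $T=\infty$. The claim about schedules and the identity~\eqref{eq:E} remain valid. For $x=0$ they give, together with~\eqref{eq:exact0},
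\begin{equation}\label{eq:chain}
\phi(0)=\p(\text{some $0$-schedule ends at }N)\geq\p(E)\geq\prod_jp_j(0,\infty).
\end{equation}

\emph{Sufficiency.} Both sides factorize over the components, and for a star the equality is Lemma~\ref{lem:oneway}. Consider a mutual pair, so that $d=2$. For later use we allow $x=(y,0)$ and any rates $r_{12},r_{21}\geq0$. Put
\[a_1(k)=\sigma_1(k)-\sum_{l\leq k}D_{12}(l),\qquad a_2(k)=\sigma_2(k)-\sum_{l\leq k}D_{21}(l).\]
Then $S_1(n)-S_2(n)=a_1(n_1)-a_2(n_2)$. Along a $0$-schedule, each newly reached value of one sequence is therefore at least the current value of the other. Both sequences start at $0$, so all the values reached are non-negative. If the schedule ends at $N$, this says that $E$ occurs. Thus $E$ coincides with the event in Lemma~\ref{lem:limit}. Moreover, $E_1$ depends on $(X_2,X_1')$ and $E_2$ on $(X_1,X_2')$, so they are independent. We conclude that
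\begin{equation}\label{eq:pair}
Q(\infty)=p_1(x,\infty)p_2(x,\infty),\qquad d=2,\ x=(y,0),\ u=0.
\end{equation}
For $y=0$ this is the required equality.

\emph{Necessity.} Suppose first that some company $i$ has two guarantors $j\neq k$. We show that the last inequality in~\eqref{eq:chain} is strict. By the Harris inequality it is enough to prove that $\p(E_j\cap E_k)>\p(E_j)\p(E_k)$. For $l=j,k$ put $g_l=\p(E_l\mid X_i)$. Applying the Harris inequality conditionally on $X_i$, we get $\p(E_j\cap E_k)\geq\e(g_jg_k)$.

The variable $g_l$ is decreasing in the claims of $X_i$, and it equals a constant $g_l^0$ on $G=\{N_i=0\}$. Off $G$ it is strictly smaller, because with positive probability no other company has a deficit and $\overline X{}'_l$ is too small to meet the first charge. Hence $h_l=g_l^0-g_l$ is increasing, non-negative, and positive exactly off~$G$. In the identity
\[\operatorname{Cov}(g_j,g_k)=\int_0^\infty\!\!\int_0^\infty\operatorname{Cov}\big(1_{\{h_j>a\}},1_{\{h_k>b\}}\big)\D a\,\D b\]
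the integrand is non-negative, and it tends to $\p(G)(1-\p(G))>0$ as $a,b\downarrow0$. So the covariance is positive, as required.

Suppose next that every company has at most one guarantor, and that $i\to j\to k$ for three distinct companies. We show that the first inequality in~\eqref{eq:chain} is strict. Condition on the event $N=e_i+e_j$, which has positive probability, and omit the argument $1$ from $\sigma_i,\sigma_j,D_{ij},D_{jk}$. All the other delays vanish. If
\begin{equation}\label{eq:region}
0\leq\sigma_i-D_{ij}\leq\sigma_j,\qquad 0<D_{jk}-\sigma_j\leq D_{ij},
\end{equation}
then $0,e_i,e_i+e_j$ is a $0$-schedule, whereas $E$ fails because $B_k(\sigma_j)>\sigma_j$.

To see that~\eqref{eq:region} has positive probability we use~\eqref{eq:ladder}. Given $z$ and $\delta$, the variables $\sigma_i$ and $D_{ij}$ are independent with the laws of $\tau_i(z)$ and $\tau_j(r_{ij}\delta)$. The subordinator $\tau_i$ has drift $1/c_i$ and a non-zero finite L\'evy measure. If $b>0$ is in the support of this measure, then the support of $\tau_i(z)$ contains $z/c_i+b\mathbb Z_+$. For the same reason, all passage times over positive levels are unbounded. Hence for every $M$ the event
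\[\{D_{ij}>M,\ 0<\sigma_i-D_{ij}<2b\}\]
has positive probability. So does the independent event $\{2b\leq\sigma_j<D_{jk}\leq M\}$, provided that $M$ is large enough. Together they imply~\eqref{eq:region}.

Consequently, in the case of equality each company has at most one guarantor, and $i\to j\to k$ implies $k=i$. A company which both has a guarantor and is a guarantor must then belong to a component which is a mutual pair. All the other components are stars.
\end{proof}

\section{The bivariate decomposition}\label{sec:pair}
Let $d=2$ and $\mu_1,\mu_2>0$, and write $r_1=r_{12}$, $r_2=r_{21}$. Following~\cite{ivanovs}, let $U_{r_1,r_2}$ have the distribution function $y\mapsto\phi_{r_1,r_2}(y,0)$, where the arguments are the two initial capitals. The main identity of that paper is
\begin{equation}\label{eq:dec}
U_{r_1,r_2}\eqd U_{r_1,0}+U'_{0,r_2},
\end{equation}
with independent summands. We derive it from~\eqref{eq:pair}, without kernel equations or Wiener--Hopf factors.

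Run the ledger system with $x=(y,0)$, $u=0$ and $T=\infty$. By~\eqref{eq:pair} it is never stopped with probability $p\,\phi_{r_1,0}(y,0)$, where $p=\phi_{0,r_2}(0,0)>0$. The only ledger which need not start from $0$ is the first ledger of company~$1$. Hence only a failed cut of this ledger can stop the system without causing ruin.

Until the first deficit of company $1$, company $2$ is stand-alone and the capital of company $1$ is $y+Y$, where $Y=X_1-r_2L_2$. Let $\zeta$ be the first jump time of $L_2$ at which $Y$ falls strictly below its previous infimum, and put
\[\nu(\D b)=\p(\zeta<\infty,\,-Y(\zeta)\in\D b).\]
This measure depends neither on $r_1$ nor on~$y$. Since cuts preserve the minimum, the system is stopped without ruin exactly when $\zeta<\infty$ and $b=-Y(\zeta)\leq y$. The capitals at time $\zeta$ are then $(y-b,0)$. The strong Markov property gives
\[\phi_{r_1,r_2}(y,0)=p\,\phi_{r_1,0}(y,0)+\int_{(0,y]}\phi_{r_1,r_2}(y-b,0)\nu(\D b).\]
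The unique bounded solution of this renewal equation is the convolution of $\phi_{r_1,0}(\cdot,0)$ with the measure $p\sum_{k\geq0}\nu^{*k}$. Taking $r_1=0$ and using $\phi_{0,0}\equiv1$, we see that this measure is the law of $U_{0,r_2}$. This proves~\eqref{eq:dec}.

\section{Proofs for the queueing model}\label{sec:queue_proofs}
The first step is a time reversal. A duality of this kind between ruin and storage networks is developed in~\cite{ramasubramanian}; we give the short argument needed here.

\begin{proof}[Proof of Theorem~\ref{thm:queue}]
Assume first that the drivers are Cram\'er--Lundberg processes. Run the risk model from $x$ with the driver $\widehat X(t)=X(T)-X((T-t)-)$, and suppose that it survives up to time~$T$. Let $\widetilde L_i$ be the cumulative deficit of company $i$, and let $K_j=\sum_ir_{ij}\widetilde L_i$ be the cumulative payment of company~$j$. Then $x+\widehat X+\widetilde L-K\geq0$ on $[0,T]$. Moreover,
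\[(\rho^\top K)_i=\sum_j\rho_{ji}K_j\geq\sum_j\rho_{ji}r_{ij}\widetilde L_i\geq\widetilde L_i,\]
and so $V=x+\widehat X-RK\geq0$. With the conventions $K(0-)=0$ and $V(0-)=x$, define
\[\Lambda'(t)=R^{-1}V(T)+K(T)-K((T-t)-),\qquad t\leq T.\]
This function is non-negative and non-decreasing, and
\[-X(t)+R\Lambda'(t)=V((T-t)-)\geq0.\]
By minimality, $\Lambda(T)\leq\Lambda'(T)=R^{-1}(x+X(T))$, which means that $R^{-1}W(T)\leq R^{-1}x$. This event thus has probability at least $\phi(x,T)$, and Theorem~\ref{thm:bound} applies.

In general, $X$ is the weak limit in Skorokhod's topology on $[0,T]$ of processes $X^n$ with independent Cram\'er--Lundberg coordinates. Neither $W(T)$ nor the events defining $p_j$ are affected by a continuous increasing bijection of $[0,T]$. By Skorokhod's representation we may therefore argue as if $X^n\to X$ uniformly a.s. Then $W^n(T)\to W(T)$.

Fix $\eta>0$ and let $x^\eta=x+(\eta,\ldots,\eta)$. Let $r_*$ be the smallest positive rate, and let $\varepsilon_n$ be the uniform distance between $X^n$ and~$X$. The charges $A_j^n$ computed from $X^n$ and $x^\eta$ satisfy $A_j^n\leq(A_j-r_*\eta/2)^+$ as soon as $\varepsilon_n\leq\eta/2$, whereas $\overline X{}^n_j\geq(\overline X_j-\varepsilon_n)^+$. Hence $\liminf_np_j^n(x^\eta,T)\geq p_j(x,T)$. The portmanteau theorem for closed sets gives
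\[\p\big(R^{-1}W(T)\leq R^{-1}x^\eta\big)\geq\prod_jp_j(x,T),\]
and we let $\eta\downarrow0$. The statement for $x=0$ follows from $0\leq W\leq R^{-1}W$. Another application of the portmanteau theorem covers $T=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bm}]
Let $W(0)=0$, write $\|\cdot\|$ for the maximum norm, and put $q(\varepsilon)=\p(\|W(1)\|\leq\varepsilon)$. We first show that for some $c>0$ and all small $\varepsilon$
\begin{equation}\label{eq:smallball}
q(\varepsilon)\geq c\varepsilon^\gamma,\qquad\gamma=\sum_i\beta_i,\quad\beta_i=\frac2\pi\arctan\frac1{\rho_i}.
\end{equation}
Apply Theorem~\ref{thm:queue} with $x=(\varepsilon,\ldots,\varepsilon)$, $r_{i,i+1}=1/\rho_i$ and all other rates equal to~$0$. Since $0\leq W\leq R^{-1}W$, it suffices to bound $p_{i+1}(x,1)$ below by a multiple of $\varepsilon^{\beta_i}$.

Let $H(a)$ be the time when $X_i$ first hits $-a$. The process $H'(a)=H(\varepsilon+a)-H(\varepsilon)$ is independent of $H(\varepsilon)$. The process $Y(a)=\tau_{i+1}(a/\rho_i)-H'(a)$ is strictly stable of index $1/2$, and
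\[\p(Y(1)>0)=\p(|\xi'|<|\xi|/\rho_i)=\beta_i\]
for independent standard normal $\xi,\xi'$. The event defining $p_{i+1}(x,1)$ contains
\[\{H(\varepsilon)\geq\varepsilon^2\}\cap\{H'(1)>1\}\cap\Big\{\sup_{a\leq1}Y(a)\leq\varepsilon^2\Big\}.\]
The first two events have positive probabilities not depending on~$\varepsilon$. The probability of the third is asymptotic to a positive multiple of $(\varepsilon^2)^{\beta_i/2}$, see~\cite[Prop.~VIII.2]{bertoin}. The first event is independent of the other two, which are both increasing in the jumps of~$H'$. The Harris inequality, applied given $\tau_{i+1}$, proves~\eqref{eq:smallball}.

Condition~\eqref{eq:angles} says that $\gamma<2$. Pick $\gamma'\in(\gamma,2)$. The function $q(\varepsilon)\varepsilon^{-\gamma'}$ tends to infinity at $0$ and is bounded on $[a,\infty)$ for every $a>0$. Taking near-maximizers on $[1/n,\infty)$, we find $\varepsilon_n\to0$ such that
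\[q(\varepsilon_n/\sqrt t)\leq2t^{-\gamma'/2}q(\varepsilon_n),\qquad t\in(0,1].\]
Let $I_n=\int_{1/2}^11_{\{\|W(t)\|\leq\varepsilon_n\}}\D t$. By scaling, $\e I_n\geq q(\varepsilon_n)/2$. By the Markov property and monotonicity in the initial state,
\[\e I_n^2\leq2\e I_n\int_0^1q(\varepsilon_n/\sqrt t)\D t\leq Cq(\varepsilon_n)\e I_n.\]
Thus $\p(I_n>0)\geq1/(2C)$. By continuity, $W$ has a zero in $[1/2,1]$ with at least this probability.

Scaling and Blumenthal's zero--one law now show that zeros a.s.\ accumulate at time~$0$. The supremum of the zero set is therefore positive. Its law is scale invariant, so it is a.s.\ infinite. Let $h(w)$ be the probability of hitting the origin from~$w$. We have shown that $\e h(W(1))=1$. With positive probability $W(1)$ lies in the interior of the orthant, as happens when every $X_i(t)$ stays close to $-t$ on $[0,1]$. Hence $h=1$ at some interior point. Since $h$ is scale invariant and non-increasing, $h\equiv1$.
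\end{proof}

\section{Concluding remarks}
The reason for the product bound can be stated in one sentence: as long as a company makes its payments, they postpone its deficits without enlarging them, once the path is read on the company's own clock. For a pair, the postponement is caused by the very company which has to pay for those deficits, and nothing is gained. For a chain of three companies it gives the third one extra time, and the inequality is strict.

If a guarantor is allowed to pass an unpaid charge on to its own guarantors, as in~\cite{bhj}, survival can only become more likely. The lower bound in Theorem~\ref{thm:bound} thus applies to that model too, but we have no analogue of Theorem~\ref{thm:exact} for it. Our arguments also use independence of the drivers and the absence of upward jumps in an essential way. Finally, it would be interesting to know the exact threshold in Corollary~\ref{cor:bm} for $d=3$.

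\begin{thebibliography}{99}
\bibitem{avram_minca} F.~Avram and A.~Minca. On the central management of risk networks. arXiv:1506.08117, 2015.
\bibitem{badila} E.~S. Badila, O.~J. Boxma, J.~A.~C. Resing and E.~M.~M. Winands. Queues and risk models with simultaneous arrivals. \emph{Adv. in Appl. Probab.}, 46:812--831, 2014.
\bibitem{bhj} G.~Baker, B.~Hambly and P.~Jettkant. Particle systems and McKean--Vlasov dynamics with singular interaction through local times. arXiv:2503.08837, 2025.
\bibitem{bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{boxma_ivanovs} O.~Boxma and J.~Ivanovs. Two coupled L\'evy queues with independent input. \emph{Stoch. Syst.}, 3:574--590, 2013.
\bibitem{bruggeman_sarantsev} C.~Bruggeman and A.~Sarantsev. Multiple collisions in systems of competing Brownian particles. arXiv:1309.2621.
\bibitem{cohen_boxma} J.~W. Cohen and O.~J. Boxma. \emph{Boundary Value Problems in Queueing System Analysis}. North-Holland, 1983.
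\bibitem{cooper_niu} R.~B. Cooper and S.-C. Niu. Bene\v{s}'s formula for M/G/1-FIFO `explained' by preemptive-resume LIFO. \emph{J. Appl. Probab.}, 23:550--554, 1986.
\bibitem{ddr} K.~D\c{e}bicki, A.~B. Dieker and T.~Rolski. Quasi-product forms for L\'evy-driven fluid networks. \emph{Math. Oper. Res.}, 32:629--647, 2007.
\bibitem{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20:1893--1901, 1992.
\bibitem{franceschi_raschel} S.~Franceschi and K.~Raschel. A dual skew symmetry for transient reflected Brownian motion in an orthant. arXiv:2208.00224, 2022.
\bibitem{harrison_reiman} J.~M. Harrison and M.~I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.}, 9:302--308, 1981.
\bibitem{huzak} M.~Huzak, M.~Perman, H.~\v{S}iki\'c and Z.~Vondra\v{c}ek. Ruin probabilities for competing claim processes. \emph{J. Appl. Probab.}, 41:679--690, 2004.
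\bibitem{ivanovs} J.~Ivanovs. Stochastic decompositions in bivariate risk and queueing models with mutual assistance. arXiv:1911.06867, 2019.
\bibitem{ivanovs_boxma} J.~Ivanovs and O.~Boxma. A bivariate risk model with mutual deficit coverage. \emph{Insurance Math. Econom.}, 64:126--134, 2015.
\bibitem{kella_whitt} O.~Kella and W.~Whitt. Stability and structural properties of stochastic storage networks. \emph{J. Appl. Probab.}, 33:1169--1180, 1996.
\bibitem{kyprianou} A.~E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}. Springer, second edition, 2014.
\bibitem{last_penrose} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.
\bibitem{ramasubramanian} S.~Ramasubramanian. Duality for multidimensional ruin problem. arXiv:1412.2657, 2014.
\bibitem{rogers_pitman} L.~C.~G. Rogers and J.~W. Pitman. Markov functions. \emph{Ann. Probab.}, 9:573--582, 1981.
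\bibitem{varadhan_williams} S.~R.~S. Varadhan and R.~J. Williams. Brownian motion in a wedge with oblique reflection. \emph{Comm. Pure Appl. Math.}, 38:405--443, 1985.
\bibitem{whitt} W.~Whitt. \emph{Stochastic-Process Limits}. Springer, 2002.
\end{thebibliography}

\end{document}
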